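# LipKernel Revisited: A Short Proof for Dissipative 2-D Convolutions via Cascaded Gramians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem behind LipKernel, due to Pauli, Wang, Manchester and Allgöwer, states that an explicit map from free variables to 2-D convolution kernels always satisfies a linear matrix inequality (LMI). This LMI certifies Lipschitz bounds for convolutional neural networks (CNNs). We give a short, self-contained proof of the theorem for the same parameterization. We show that its 2-D Gramian construction is the 1-D construction applied twice, with the first stage supplying the input gain of the second. One Cholesky factor then exhibits the LMI as a Gram matrix. The proof needs no 2-D Lyapunov inequality, no Schur complement lemma and no Gershgorin theorem. The same factorization covers pooling, 1-D convolutional and fully connected layers.

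## 1 Introduction

Neural networks can react strongly to small input perturbations (Szegedy et al., 2013), which is an obstacle to their use in safety-critical perception and control. A Lipschitz bound limits this sensitivity. For a trained network, such bounds can be certified by LMIs (Fazlyab et al., 2019). For CNNs, these LMIs become independent of the image size once convolutions are written as Roesser models (Roesser, 1975; Gramlich et al., 2023; Pauli et al., 2024a,b).

Direct parameterizations build the certificate into the weights, so that training is unconstrained. Wang and Manchester (2023) give one for fully connected layers and for circular convolutions. Pauli et al. (2023) parameterize 1-D kernels by means of a controllability Gramian. The extension to 2-D kernels is the main result of LipKernel (Pauli et al., 2026, Theorem 18). Yoshino et al. (2026) carry the approach over to 1-D state space layers. There all system matrices are free, whereas a convolution prescribes several of their blocks. To our knowledge, the original argument is the only proof of the 2-D theorem so far.

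In this work, we prove that theorem from two observations. First, the coupling matrix $\widehat X_{11}$ of LipKernel is the ordinary input term $B\Pi^{-1}B^\top$ of a 1-D Gramian, where $\Pi$ is the matrix produced by the other spatial direction. Second, the formula for the kernel says that the output matrix equals $JR$, where $R$ is the Cholesky factor of the upper left block of the LMI and $J$ is explicit. The LMI then follows by multiplying out.

The tools are known. The 1-D Gramian is from Pauli et al. (2023, Lemma 7), and we combine it with the inversion formula of Woodbury (1950). Viewing a triangular Roesser model as a series connection of 1-D systems is classical (Lin et al., 1987), and Pauli et al. (2026) already use triangularity to order their two Gramians. Writing a Lipschitz LMI as a Gram matrix is the approach of Wang and Manchester (2023). The diagonal scaling is due to Araujo et al. (2023), and we verify it by the usual argument for the Schur test (Schur, 1911). Our contribution is the two observations above and the resulting proof. Beyond basic facts on positive definite matrices, including the Cholesky decomposition, everything we use is proved here.

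Section 2 introduces the layer and the LMI, and Section 3 recalls why the LMI implies dissipativity. Section 4 contains the proof, its consequences and a comparison with the original argument.

**Notation:** We write $A\succ0$ ($A\succeq0$) for a symmetric positive definite (semidefinite) matrix. For $A\succ0$, $\operatorname{chol}(A)$ is the unique upper triangular $R$ with positive diagonal and $A=R^\top R$. We set $|z|_X^2=z^\top Xz$ for vectors and $\|u\|_X^2=\sum_{i,j}|u[i,j]|_X^2$ for signals on $\mathbb N_0^2$. The prefix $\Delta$ denotes the difference of two trajectories. Statement numbers for Pauli et al. (2026) refer to the arXiv version.

## 2 Problem Statement and Convolutional Layers

A 2-D convolutional layer with $c_-$ input channels and $c$ output channels is given by

$$
y[i,j]=\sigma(v[i,j]),\qquad v[i,j]=b+\sum_{s=0}^{r_1}\sum_{t=0}^{r_2}K[s,t]\,u[i-s,j-t]. \tag{1}
$$

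Here $r_1,r_2\ge1$, and $u$ is zero at negative indices. The activation $\sigma$ acts entrywise and has difference quotients in $[0,1]$.

### 2.1 State space representation

Let $n_1=cr_1$ and $n_2=c_-r_2$. Following Pauli et al. (2024a), we realize (1) as

$$
\begin{bmatrix}x_1[i+1,j]\\x_2[i,j+1]\end{bmatrix}
=\underbrace{\begin{bmatrix}A_{11}&A_{12}&B_1\\0&A_{22}&B_2\end{bmatrix}}_{[\boldsymbol A\ \ \boldsymbol B]}\xi[i,j],
\qquad
v[i,j]=\underbrace{\begin{bmatrix}C_1&C_2&D\end{bmatrix}}_{\widehat{\boldsymbol C}}\xi[i,j]+b, \tag{2}
$$

where $\xi=(x_1,x_2,u)$, $x_1[0,j]=0$, $x_2[i,0]=0$, and

$$
\begin{bmatrix}A_{11}\\C_1\end{bmatrix}=\begin{bmatrix}0\\I_{n_1}\end{bmatrix},\quad
\begin{bmatrix}A_{22}&B_2\end{bmatrix}=\begin{bmatrix}0&I_{n_2}\end{bmatrix},\quad
\begin{bmatrix}A_{12}&B_1\\C_2&D\end{bmatrix}=
\begin{bmatrix}K[r_1,r_2]&\cdots&K[r_1,0]\\\vdots&&\vdots\\K[0,r_2]&\cdots&K[0,0]\end{bmatrix}.
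$$

Indeed, $x_2[i,j]$ stores $u[i,j-r_2],\dots,u[i,j-1]$, and $C_1x_1[i,j]$ accumulates the terms of (1) with $s\ge1$. The matrices $A_{11}$ and $A_{22}$ are block shifts, so $A_{11}^{r_1}=0$ and $A_{22}^{r_2}=0$.

### 2.2 Problem statement

A layer receives a gain matrix $X_-\succ0$ from its predecessor and passes on a gain matrix $X\succeq0$. For $\boldsymbol P=\operatorname{blkdiag}(P_1,P_2)$, with blocks of sizes $n_1$ and $n_2$, define

$$
F=\operatorname{blkdiag}(\boldsymbol P,X_-)-[\boldsymbol A\ \ \boldsymbol B]^\top\boldsymbol P\,[\boldsymbol A\ \ \boldsymbol B]. \tag{3}
$$

The layer-wise LMI is

$$
\begin{bmatrix}F&-\widehat{\boldsymbol C}^\top\Lambda\\-\Lambda\widehat{\boldsymbol C}&2\Lambda-X\end{bmatrix}\succeq0. \tag{4}
$$

**Problem 1.** Given $X_-\succ0$, map free variables to a kernel $K$ and a gain $X$ such that (4) holds for some $P_1,P_2\succ0$ and some diagonal $\Lambda\succ0$.

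## 3 Dissipation Analysis of Convolutional Layers

The following result of Pauli et al. (2024b) explains the role of (4). It is not needed for the main theorem. We include its standard proof so that the Lipschitz bound for networks is self-contained as well.

**Lemma 2 (Incremental dissipativity).** *If (4) holds with $P_1,P_2\succ0$ and diagonal $\Lambda\succ0$, then $\|\Delta y\|_X\le\|\Delta u\|_{X_-}$. The same holds with both sums restricted to any rectangle $[0,N_1]\times[0,N_2]$.*

**Proof.** The slope restriction gives $\Delta y^\top\Lambda(\Delta v-\Delta y)\ge0$ at each $(i,j)$, where $\Delta v=\widehat{\boldsymbol C}\Delta\xi$. Evaluating (4) at $(\Delta\xi,\Delta y)$ therefore yields

$$
\begin{aligned}
|\Delta y|_X^2\le\Delta\xi^\top F\Delta\xi=|\Delta u|_{X_-}^2
&+|\Delta x_1[i,j]|_{P_1}^2-|\Delta x_1[i+1,j]|_{P_1}^2\\
&+|\Delta x_2[i,j]|_{P_2}^2-|\Delta x_2[i,j+1]|_{P_2}^2 .
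\end{aligned}
$$

Sum over the rectangle. The state terms telescope to a nonpositive number, because the initial states vanish. Finally, let $N_1,N_2\to\infty$. ∎

## 4 Synthesis of Dissipative Layers

### 4.1 Cayley transform

We use the Cayley transform as in Trockman and Kolter (2021) and Wang and Manchester (2023).

**Lemma 3 (Cayley transform).** *For $Y\in\mathbb R^{c\times c}$ and $Z\in\mathbb R^{m\times c}$, let $M=Y-Y^\top+Z^\top Z$. Then*

$$
U=(I+M)^{-1}(I-M),\qquad V=2Z(I+M)^{-1} \tag{5}
$$

*are well defined and satisfy $U^\top U+V^\top V=I$.*

**Proof.** Since $z^\top(I+M)z\ge z^\top z$, the matrix $I+M$ is invertible, and its inverse commutes with $I-M$. From $M+M^\top=2Z^\top Z$ we get

$$
(I-M)^\top(I-M)+4Z^\top Z=(I+M)^\top(I+M).
$$

Multiply by $(I+M)^{-\top}$ on the left and by $(I+M)^{-1}$ on the right. ∎

### 4.2 The 1-D Gramian

Positivity in the next lemma is due to Pauli et al. (2023, Lemma 7). We obtain it from Woodbury's explicit inverse, which is also what links the two spatial directions.

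**Lemma 4 (1-D stage).** *Let $A^r=0$ with $r\ge1$, let $B$ be arbitrary, and let $\Pi,W\succ0$, all of compatible sizes. Set*

$$
T=\sum_{k=0}^{r-1}A^k(B\Pi^{-1}B^\top+W)(A^\top)^k,\qquad G=[A\ \ B],\qquad\Sigma=\operatorname{blkdiag}(T,\Pi^{-1}).
$$

*Then $T\succ0$, $T-G\Sigma G^\top=W$, and $\Phi=\Sigma^{-1}-G^\top T^{-1}G$ is positive definite with*

$$
\Phi^{-1}=\Sigma+\Sigma G^\top W^{-1}G\Sigma. \tag{6}
$$

**Proof.** Clearly $T\succeq W\succ0$. Telescoping gives $T-ATA^\top=B\Pi^{-1}B^\top+W$, that is, $T-G\Sigma G^\top=W$. Hence

$$
\Phi\,(\Sigma+\Sigma G^\top W^{-1}G\Sigma)=I+G^\top T^{-1}(T-W-G\Sigma G^\top)W^{-1}G\Sigma=I.
$$

This proves (6), whose right-hand side is positive definite. ∎

### 4.3 2-D convolutional layers

We now state the LipKernel parameterization. Fix $\epsilon>0$ and let $m=n_2+c_-$. The variables are:

- the kernel blocks $A_{12}$, $B_1$ and the bias $b$;
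- $H_1\in\mathbb R^{n_1\times n_1}$ and $H_2\in\mathbb R^{n_2\times n_2}$;
- $Y\in\mathbb R^{c\times c}$ and $Z\in\mathbb R^{m\times c}$, which give $U,V$ by (5);
- $\delta\in\mathbb R^c$ and $q\in(0,\infty)^c$ (see Remark 6 for other $q$).

With $W_i=H_i^\top H_i+\epsilon I$ and $\widetilde X_{ij}=B_iX_-^{-1}B_j^\top$, define

$$
\begin{aligned}
T_2&=\sum_{k=0}^{r_2-1}A_{22}^k(\widetilde X_{22}+W_2)(A_{22}^\top)^k,\qquad \Xi=\widetilde X_{12}+A_{12}T_2A_{22}^\top,\\
\widehat X_{11}&=A_{12}T_2A_{12}^\top+\widetilde X_{11}+\Xi\,(T_2-A_{22}T_2A_{22}^\top-\widetilde X_{22})^{-1}\,\Xi^\top,\\
T_1&=\sum_{k=0}^{r_1-1}A_{11}^k(\widehat X_{11}+W_1)(A_{11}^\top)^k .
\end{aligned} \tag{7}
$$

Let $P_i=T_i^{-1}$. Partition (3) as $F=\begin{bmatrix}F_1&F_{12}\\F_{12}^\top&F_2\end{bmatrix}$ with $F_1\in\mathbb R^{n_1\times n_1}$, and set

$$
\begin{gathered}
S=C_1F_1^{-1}C_1^\top,\qquad d_i=\sum_j|S_{ij}|\frac{q_j}{q_i},\qquad\Gamma=\operatorname{diag}\big(\epsilon+\delta_i^2+\tfrac12d_i\big),\\
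L_\Gamma=\operatorname{chol}(2\Gamma-S),\qquad L_F=\operatorname{chol}(F_2-F_{12}^\top F_1^{-1}F_{12}).
\end{gathered} \tag{8}
$$

The remaining kernel blocks and the output gain are

$$
[C_2\ \ D]=C_1F_1^{-1}F_{12}-L_\Gamma^\top V^\top L_F,\qquad L=UL_\Gamma\Gamma^{-1},\qquad X=L^\top L. \tag{9}
$$

**Theorem 5 (Pauli et al., 2026, Theorem 18).** *For every $X_-\succ0$ and every choice of the variables, all inverses and Cholesky factors in (7)–(9) exist. The matrices $P_1$, $P_2$ and $\Lambda=\Gamma^{-1}$ are positive definite, and the LMI (4) holds.*

**Proof.** *Step 1: $F\succ0$.* Apply Lemma 4 to $(A,B,\Pi,W)=(A_{22},B_2,X_-,W_2)$. This gives $T=T_2\succ0$, $G=[A_{22}\ \ B_2]$, $\Sigma=\operatorname{blkdiag}(T_2,X_-^{-1})$ and

$$
\Phi=\operatorname{blkdiag}(P_2,X_-)-G^\top P_2G\succ0.
$$

Put $E=[A_{12}\ \ B_1]$. In (7), we have $\Xi=E\Sigma G^\top$, and the inverted matrix is $T_2-G\Sigma G^\top=W_2$. So (6) gives

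$$
\widehat X_{11}=E\Sigma E^\top+E\Sigma G^\top W_2^{-1}G\Sigma E^\top=E\Phi^{-1}E^\top. \tag{10}
$$

Thus $T_1$ is the Gramian of Lemma 4 for $(A,B,\Pi,W)=(A_{11},E,\Phi,W_1)$. The lemma yields $T_1\succ0$ and

$$
\operatorname{blkdiag}(P_1,\Phi)-[A_{11}\ \ E]^\top P_1[A_{11}\ \ E]\succ0.
$$

This matrix is $F$, because the block rows of $[\boldsymbol A\ \ \boldsymbol B]$ are $[A_{11}\ \ E]$ and $[0\ \ G]$.

*Step 2: $L_\Gamma$ exists.* By Step 1, $S$ is defined and symmetric. For all $z\in\mathbb R^c$,

$$
z^\top Sz\le\sum_{i,j}|S_{ij}|\,\frac12\Big(\frac{q_j}{q_i}z_i^2+\frac{q_i}{q_j}z_j^2\Big)=\sum_id_iz_i^2. \tag{11}
$$

Hence $2\Gamma-S\succeq2\epsilon I$. Also $\Gamma\succeq\epsilon I$, since $d_i\ge0$.

*Step 3: factorization.* Let $R=\operatorname{chol}(F)=\begin{bmatrix}R_1&R_{12}\\0&R_2\end{bmatrix}$. Comparing blocks in $F=R^\top R$ gives

$$
F_1=R_1^\top R_1,\qquad F_1^{-1}F_{12}=R_1^{-1}R_{12},\qquad F_2-F_{12}^\top F_1^{-1}F_{12}=R_2^\top R_2.
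$$

In particular, $L_F$ exists and equals $R_2$. Define

$$
J=\begin{bmatrix}C_1R_1^{-1}&-L_\Gamma^\top V^\top\end{bmatrix}.
$$

The kernel formula in (9) says precisely that $\widehat{\boldsymbol C}=JR$. Using $V^\top V=I-U^\top U$, $S+L_\Gamma^\top L_\Gamma=2\Gamma$ and $UL_\Gamma=L\Gamma$, we find

$$
JJ^\top=S+L_\Gamma^\top V^\top VL_\Gamma=2\Gamma-\Gamma X\Gamma. \tag{12}
$$

So $\Lambda JJ^\top\Lambda=2\Lambda-X$, and therefore

$$
\begin{bmatrix}F&-\widehat{\boldsymbol C}^\top\Lambda\\-\Lambda\widehat{\boldsymbol C}&2\Lambda-X\end{bmatrix}
=\begin{bmatrix}R^\top\\-\Lambda J\end{bmatrix}\begin{bmatrix}R^\top\\-\Lambda J\end{bmatrix}^\top\succeq0. \tag{13}
$$

∎

**Remark 6 (Relation to the original statement).** Pauli et al. (2026) let the sums in (7) run to $n_2-c_-$ and $n_1-c$, which only adds zero terms. They list $c_-$ rows for $Z$, whereas the product $V^\top L_F$ requires $m$.

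They also write $q\in\mathbb R^c$, although their proof uses $\operatorname{diag}(q)\succ0$. Our proof covers every real $q$ for which the formulas are defined. If $L_\Gamma$ exists, then $2\Gamma\succeq S\succ0$, as $C_1$ has full row rank, and Steps 1 and 3 do not use the signs of $q$.

For mixed signs, $L_\Gamma$ can fail to exist. Take $c=2$, $r_1=1$, $\epsilon=1$, $\delta=0$, $E=0$ and $H_1=\begin{bmatrix}1&1\\0&0\end{bmatrix}$. Then $S=\begin{bmatrix}2&1\\1&2\end{bmatrix}$, and $q=(1,-3)$ gives $(2\Gamma-S)_{11}=-1$.

**Remark 7.** The proof of Theorem 5 uses only that $\boldsymbol A$ is block upper triangular with nilpotent diagonal blocks. It therefore applies to every realization with this property. Moreover, Step 3 works for any diagonal $\Gamma$ with $2\Gamma\succ S$.

### 4.4 Pooling and the remaining layers

A pooling layer $\mathcal P$ applies the same $\rho_{\mathrm p}$-Lipschitz map to each channel. It satisfies $\|\Delta\mathcal P(y)\|_X\le\rho_{\mathrm p}\|\Delta y\|_X$ in two cases. If $\mathcal P$ is linear, this holds because $\mathcal P$ commutes with $L$. If $X$ is diagonal, it follows by summing over channels. For a pooled layer, we therefore need (4) with $\rho_{\mathrm p}^2X$ in place of $X$.

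For average pooling, it suffices to divide $L$ in (9) by $\rho_{\mathrm p}$. For maximum pooling, the gain is made diagonal as follows.

**Corollary 8 (Pauli et al., 2026, Theorem 19).** *Let $\omega\in\mathbb R^c$, $\eta_i=\epsilon+\delta_i^2+d_i$ and $\gamma_i=\frac12\eta_i+\omega_i^2$. In (8) and (9), use instead*

$$
\Gamma=\operatorname{diag}(\gamma_i),\qquad L=\operatorname{diag}\Big(\frac{\sqrt{2\gamma_i-\eta_i}}{\gamma_i\rho_{\mathrm p}}\Big),\qquad L_\Gamma=\operatorname{chol}(2\Gamma-\rho_{\mathrm p}^2\Gamma X\Gamma-S),
$$

*and any $V\in\mathbb R^{m\times c}$ with $V^\top V=I$. Then $L_\Gamma$ exists, and (4) holds with $\Lambda=\Gamma^{-1}\succ0$ and with $\rho_{\mathrm p}^2X$ in place of $X$.*

**Proof.** We have $2\Gamma-\rho_{\mathrm p}^2\Gamma X\Gamma=\operatorname{diag}(\eta_i)\succ S$ by (11), so $L_\Gamma$ exists. Equation (12) becomes $JJ^\top=S+L_\Gamma^\top L_\Gamma=2\Gamma-\rho_{\mathrm p}^2\Gamma X\Gamma$, and (13) follows as before. ∎

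**1-D convolutional and fully connected layers.** For a 1-D convolution, a single application of Lemma 4 with $\Pi=X_-$ gives $F=\Phi\succ0$, and we take $R=\operatorname{chol}(F)$. A fully connected layer has no state, so $F=X_-=L_-^\top L_-$, and we take $R=L_-$. In both cases the parameterization is

$$
\widehat{\boldsymbol C}=JR,\qquad J=\sqrt2\,\Gamma^{-1}V^\top,\qquad L=\sqrt2\,U\Gamma,
$$

with a free nonsingular diagonal $\Gamma$. For $\Lambda=\Gamma^2$ we get $\Lambda JJ^\top\Lambda=2\Gamma V^\top V\Gamma=2\Lambda-X$, so (13) applies. The proof of Lemma 2 carries over with one state or none.

**The last layer.** Given $X_l=L_l^\top L_l\succ0$, the final affine layer has weight $L_l^{-1}V^\top L_-$. Since $V$ has spectral norm at most one, $|\Delta y|_{X_l}=|V^\top L_-\Delta u|_I\le|\Delta u|_{X_-}$.

**Corollary 9 (Lipschitz bound).** *Consider a network of $l$ layers from this section, in which layer $k$ receives the gain $X_{k-1}$ and passes on $X_k$. Flattening replaces a gain $X$ by $I\otimes X$. Suppose each convolutional layer receives a positive definite gain, as its parameterization requires. Then the network input $u_1$ and output $y_l$ satisfy*

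$$
\|\Delta y_l\|_{X_l}\le\|\Delta u_1\|_{X_0}.
$$

*For $X_0=\rho^2I$ and $X_l=I$, the network is $\rho$-Lipschitz.*

**Proof.** By Lemma 2 and the results of this section, $\|\Delta y_k\|_{X_k}\le\|\Delta u_k\|_{X_{k-1}}$ for each $k$. Flattening does not increase the weighted norm. Chain these inequalities using $u_{k+1}=y_k$. ∎

### 4.5 The present proof vs. the original proof

Both proofs establish the same three facts.

| Fact | Pauli et al. (2026) | This work |
|---|---|---|
| $F\succ0$ | Two Lyapunov equations are assembled into a 2-D Lyapunov inequality and converted to $F\succ0$, in three Schur complement steps | The 1-D lemma is applied twice, linked by (10) |
| $2\Gamma\succ S$ | A scaled matrix is shown to be diagonally dominant, and a Gershgorin-based theorem of Araujo et al. (2023) is invoked | The one-line estimate (11) |
| LMI (4) | The formulas are solved for $U$ and $V$, followed by two congruences and three more Schur complement steps | The product (13) |

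Woodbury's formula and the block Cholesky decomposition are close relatives of the Schur complement. The saving arises because they produce exactly the expressions in the parameterization. The former gives $\widehat X_{11}$, and the latter gives $F_1^{-1}F_{12}$ and $L_F$. No chain of equivalent matrix inequalities is then needed.

## 5 Conclusion

We have given a short proof that the LipKernel parameterization of 2-D convolutions satisfies its dissipativity LMI. The storage matrices come from two 1-D Gramians in cascade, and the LMI is the Gram matrix (13). The same identity handles pooling, 1-D convolutional and fully connected layers, which gives the Lipschitz bound for the whole network.
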